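# Complete Causal Graph Pruning for Sharp Counterfactual Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual queries are rarely identifiable, so they are usually answered with sharp bounds. We ask which edges of a causal graph can be left unspecified without widening these bounds. Our main result is a sound and complete polynomial-time criterion for joint distributions of potential outcomes. It applies to any set of edges and any number of treatments and worlds, and it allows hidden confounding everywhere except at variables on causal paths from treatments to outcomes. The criterion yields a dichotomy: either the edges never affect the bounds, or leaving them unspecified can turn an arbitrarily narrow interval into an almost vacuous one. In the same setting we determine which variables must be measured. For a single treatment and no confounding, we also determine when a learned Markov equivalence class fixes the bounds. For arbitrary counterfactual queries and arbitrary confounding within tiers, we characterize the tiers that can be pruned.

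## 1 Introduction

The third layer of Pearl's hierarchy compares one individual across several hypothetical worlds. A typical question is "What fraction of patients would recover with surgery and fail to recover without it?" Even a randomized trial does not determine this fraction. The standard answer is a pair of *sharp bounds*, the extreme values allowed by the data and the causal graph (Balke & Pearl, 1994; Tian & Pearl, 2000).

General methods for computing these bounds take a causal graph as input (Zhang et al., 2022; Duarte et al., 2024), and particular covariates and mediators are known to narrow them (Mueller et al., 2022; Dawid et al., 2024). Graphs are costly to elicit or learn, so one would like to know which parts a query needs. Chen & Barker studied this question for the identifiability of causal effects under tiered knowledge. They showed that the edges into a window of tiers suffice, and left counterfactuals and cross-tier confounding open.

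The answer for counterfactual bounds is quite different. Consider the graph

$$X\to M\to Y,\qquad X\to Y,\qquad W\to M, \tag{1}$$

and suppose the data fit it, so that $Y$ is independent of $W$ given $X$ and $M$. Allowing the edge $W\to Y$ then changes no causal effect. Yet it can widen the bounds for an event concerning $(Y_x,Y_{x'})$ from nearly the single point $1/2$ to nearly $[0,1]$. In other graphs, an edge that opens a new causal path from $X$ to $Y$ has no influence on the bounds at all.

Our main contribution, Theorem 3.5, separates these cases exactly. Its completeness holds for each individual graph and query: whenever the criterion fails, we construct a strictly positive distribution for which pruning loses almost all information about some event. To our knowledge, this is the first necessary and sufficient criterion for edges to be irrelevant to sharp counterfactual bounds.

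Section 2 gives definitions. Section 3 presents the pruning results, including a reduction that shows why unrestricted confounding is harder. Section 4 draws consequences for causal discovery, and Section 5 concludes. The Appendix contains the proofs.

## 2 Technical Preliminaries

All variables have finitely many states. We write variables in uppercase, states in lowercase, and sets in bold.

### 2.1 Causal Graphs and Tiered Knowledge

A causal graph $G$ is an acyclic directed mixed graph (ADMG) over observed variables $\mathbf V$. Each variable counts as its own ancestor. A *model* for $G$ has a hidden variable for each bidirected edge and a noise variable $\xi_V$ for each $V\in\mathbf V$, all mutually independent. A function $f_V$ computes $V$ from its parents, its incident hidden variables and $\xi_V$. A distribution $\Pr(\mathbf V)$ is *compatible* with $G$ if some model for $G$ induces it.

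*Tiered knowledge* is an ordered partition $\mathbf V^1,\dots,\mathbf V^t$ such that every edge between tiers is directed toward the larger index (Andrews et al., 2020). The *T-component* $G^i$ consists of the edges with an arrowhead in $\mathbf V^i$.

### 2.2 Bounding Counterfactuals

A *counterfactual query* lists $m$ *worlds*. World $j$ consists of an intervention $do(\mathbf x^j)$, possibly empty, and a set $\mathbf Y^j$ of outcomes on which it does not intervene. The worlds share all hidden and noise variables. Each model thus induces a joint law of $(\mathbf Y^1_{\mathbf x^1},\dots,\mathbf Y^m_{\mathbf x^m})$.

Let $\mathcal L_G(\Pr)$ be the set of these laws over all models for $G$ that induce $\Pr$. This set determines the sharp bounds of every event, conditional event and expectation concerning the queried variables. The query is identified at $\Pr$ when the set is a singleton. If $H$ is a subgraph of $G$, then $\mathcal L_H(\Pr)\subseteq\mathcal L_G(\Pr)$.

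An analyst who does not know whether an edge is present must allow it. We therefore describe a partial specification by a graph $G$ of allowed edges and a subset $\mathbf F$ of edges whose status is unknown. A *completion* is a graph obtained from $G$ by deleting some edges of $\mathbf F$.

**Definition 2.1.** The set $\mathbf F$ is *prunable* if $\mathcal L_H(\Pr)=\mathcal L_G(\Pr)$ for every completion $H$ and every strictly positive $\Pr$ compatible with $H$. It is *decisive* if, for every $\epsilon>0$, there are such $H$ and $\Pr$ and an event whose sharp bounds have width at most $\epsilon$ under $H$ and at least $1-\epsilon$ under $G$.

Here distributions range over all finite state spaces that contain the states named in the query.

## 3 Graph Pruning for Counterfactual Bounds

Earlier pruning methods preserve identifiability (Tikka & Karvanen, 2018; Chen & Barker) or statistical efficiency (Guo et al., 2023). For bounds, there are simplifications of the optimization problem (Shridharan & Iyengar, 2023; Duarte et al., 2024) and sufficient conditions for an experiment to be useless (Maringgele & Etesami, 2026). Rossetto & Antonucci (2026) show that variables outside the query can be dropped when only a causal order is assumed. Sufficient conditions are also known for a parameter to be irrelevant to unit selection (arXiv:2612.10612).

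The closest analogue of our criterion is the test for requisite observations in influence diagrams (Lauritzen & Nilsson, 2001). One of our constructions adapts the parity arguments used to prove that test complete (see Everitt et al., 2021). Its direct analogue is unsound for counterfactuals, since it would discard $W\to Y$ in (1).

### 3.1 Pruning Tiers

We begin with what tiered knowledge alone provides. A world is *alive* at tier $i$ if it has an outcome in a tier of index at least $i$. Tier $i$ is *critical* if a world alive at $i$ intervenes in it, or if two worlds alive at $i$ intervene differently on earlier tiers.

**Proposition 3.1.** *Let $G$ and $G'$ be ADMGs that respect the same tiers and have the same T-components at all critical tiers of a counterfactual query. Then $\mathcal L_G(\Pr)=\mathcal L_{G'}(\Pr)$ for every strictly positive $\Pr$ compatible with both.*

**Proposition 3.2.** *Suppose a critical tier $i$ contains a variable on which no world intervenes. Then there are two graphs that respect the tiers, differ only in their $i$-th T-component, and give different bounds at some strictly positive distribution compatible with both.*

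For a query comparing two states of a treatment, every tier from the treatment to the last outcome is critical. Further pruning must therefore use what is known about individual edges.

### 3.2 Pruning Edges

A *joint query* has $m\ge2$ worlds with common treatments $\mathbf X$ and outcomes $\mathbf Y$, where each treatment takes at least two states among the worlds. The probability of benefit and the distribution of individual treatment effects are functions of its law. Their subgroup versions are covered by placing covariates in $\mathbf Y$.

For joint queries, paths and ancestors refer to the *mutilated graph*. It draws each hidden variable as a root and deletes all edges into $\mathbf X$.

**Definition 3.3.** A non-treatment variable is *affected* if it descends from a treatment, and *unaffected* otherwise. A *mediator* is an affected ancestor of $\mathbf Y$, so affected outcomes count as mediators. A *baseline variable* is an unaffected variable that is an outcome or a parent of a mediator.

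We assume that **no bidirected edge of $G$ touches a mediator**. Other bidirected edges are unrestricted and may cross tiers.

For a mediator $B$, let $\mathbf R_B$ be the parents whose edges into $B$ are not in $\mathbf F$, and let $\mathbf S_B$ be the baseline variables among them. Let $G_B$ be the mutilated graph without the edges into $B$ and the edges out of $\mathbf R_B\cup\mathbf X$.

**Definition 3.4.** Variable $A$ is *linked* to $T$ at $B$ if there is a sequence $A=T_0,T_1,\dots,T_r=T$, with $r\ge1$ and $T_1,\dots,T_{r-1}\in\mathbf S_B$, in which consecutive variables have a common ancestor in $G_B$.

In particular, $A$ is linked to itself.

**Theorem 3.5.** *Consider a joint query and a graph $G$ with unconfounded mediators. A set $\mathbf F$ of edges is prunable iff both conditions below hold for every $A\to B$ in $\mathbf F$ such that $B$ is a mediator.*

- ***(P1)*** *If two worlds agree on the treatments in $\mathbf R_B$, then every directed path to $A$ from a treatment on which they differ meets $\mathbf R_B$. Paths of length zero count.*
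- ***(P2)*** *At $B$, the variable $A$ is linked to no outcome outside $\mathbf S_B$, and to no mediator other than $A$ that is a parent of $B$ in $G$.*

*If $\mathbf F$ is not prunable, then it is decisive.*

Both conditions are reachability tests, so the criterion takes polynomial time. Edges of $\mathbf F$ that do not point into a mediator need no test of their own.

The conditions exclude three uses of an edge. It may let the mechanism of $B$ tell two worlds apart, which (P1) excludes. It may supply information that reaches the outcomes by another route. It may also tell $B$ what one of its parents equals *in another world*. The two parts of (P2) exclude the last two uses.

The following examples concern $(Y_x,Y_{x'})$.

| Specified edges | Unspecified edge | Verdict |
|---|---|---|
| $X\to M\to Y$ | $X\to Y$ | decisive, by (P1) |
| $X\to M\to Y$, $M\to A$ | $A\to Y$ | prunable |
| $X\to M\to Y$, $W\to Y$ | $W\to M$ | decisive, by (P2) |
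| $X\to Y$, $Z\to W\to Y$ | $Z\to Y$ | prunable |
| graph (1) | $W\to Y$ | decisive, by (P2) |

In the last row, the two copies of $Y$ act like players who share randomness and see only $M_x$ and $M_{x'}$, respectively. They obey Bell-type inequalities. The edge $W\to Y$ can reveal one player's input to the other, which removes these constraints.

### 3.3 Pruning with Confounded Mediators

Extending an edge-level criterion to all ADMGs and queries would settle another problem. Let $H$ be an ADMG that lacks the edge $e=A\leftrightarrow B$. Form $\widehat H$ by adding variables $X,Y$, the edges $X\to Y$, $X\leftrightarrow Y$, $X\leftrightarrow A$ and $X\leftrightarrow B$, and directed edges from $X$ and $Y$ to every variable of $H$.

**Proposition 3.6.** *For the query $\Pr_x(Y)$, the edge $e$ is prunable in $\widehat H+e$ iff $H$ and $H+e$ are compatible with the same strictly positive distributions.*

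We know of no general graphical criterion for the latter property; see Evans (2016) and Ansanelli et al. (2025) for partial classifications. The proposition also shows that confounding among *descendants* of the outcome can affect sharp bounds.

## 4 Query-Specific Causal Discovery

We now ask what must be measured and learned to obtain the bounds. We return to joint queries with unconfounded mediators.

**Proposition 4.1.** *Suppose only $\mathbf O\supseteq\mathbf X\cup\mathbf Y$ is measured, so bounds range over all models for $G$ with a strictly positive distribution that has the given marginal on $\mathbf O$. These bounds always equal those from $\Pr(\mathbf V)$ iff $\mathbf O$ contains every parent of every mediator. Omitting any such parent can change a width from at most $\epsilon$ to at least $1-\epsilon$.*

There is thus a unique minimal set to measure. For one treatment and one affected outcome, its baseline part is the optimal adjustment set of Henckel et al. (2022).

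When edges among unaffected variables are unspecified, many of these variables become linked. Data can then stand in for the graphical test.

**Proposition 4.2.** *Let $A$ be unaffected and let $B$ be a mediator of $H$. Let $\mathbf W$ be the baseline variables of $H$, and $\mathbf S$ those that are parents of $B$. For strictly positive $\Pr$ compatible with $H$, allowing $A\to B$ moves each bound on an event by at most $\sqrt{I(A;\mathbf W\mid\mathbf S)/2}$, with information in nats.*

Finally, discovery returns an equivalence class, whose members may disagree on the bounds. Point identification in such classes is studied in arXiv:2612.36892.

**Proposition 4.3.** *Consider a single treatment and the DAGs in one Markov equivalence class that respect given tiers. They give the same set $\mathcal L(\Pr)$ at every compatible strictly positive $\Pr$ iff they all have the same mediators with the same parents. Otherwise, for each $\epsilon>0$, two members give widths at most $\epsilon$ and at least $1-\epsilon$ for some such distribution and event.*

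An unoriented edge between two mediators can therefore determine whether the bounds are informative, even when the causal effect is identified.

## 5 Conclusion

We characterized the edges, variables and orientations on which sharp bounds for joint queries depend when mediators are unconfounded. For general queries and confounding within tiers, our characterization is at the level of tiers only. Edge-level criteria remain open for confounded mediators, for worlds with different treatment or outcome sets, and for prescribed events or state spaces. In the last case, Theorem 3.5 still gives a sufficient condition.

## A Proofs

### A.1 Proofs of Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* Take models $\mathcal M$ for $G$ and $\mathcal M'$ for $G'$ that induce $\Pr$. Use the mechanisms, hidden variables and noises of $\mathcal M$ in critical tiers, and those of $\mathcal M'$ elsewhere. This hybrid is a model for $G'$. In each original model, tier $i$ responds to input $\mathbf v^{<i}$ with law $\Pr(\mathbf V^i\mid\mathbf v^{<i})$, using randomness independent of the other tiers. Hence the hybrid induces $\Pr$.

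Generate the tiers in order, evaluating each in the worlds alive there. Those worlds are also alive at all earlier tiers. At a critical tier, the hybrid and $\mathcal M$ use the same mechanisms. At any other tier, all alive worlds have the same history and no intervention in the tier. They receive one common value, drawn from $\Pr(\mathbf V^i\mid\mathbf v^{<i})$ in both models. By induction the query laws agree, so $\mathcal L_G(\Pr)\subseteq\mathcal L_{G'}(\Pr)$. The reverse inclusion is symmetric. ∎

*Proof of Proposition 3.2.* Let $W$ be the stated variable, and make it a fair bit. For each of the one or two worlds that make tier $i$ critical, choose an outcome in a tier of index at least $i$. Unless it is $W$, make it a child of $W$ that copies $W$ up to arbitrarily small noise. Let all other variables be independent and uniform. Without further edges, $W$ is the same fair bit in every world.

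Suppose the two worlds differ on an earlier variable $X$, which one of them sets to $x$. Add $X\to W$ and let $W=\xi_W\oplus\mathbf 1[X=x]$. Then $W$ differs between the worlds with probability at least $1/2$.

Suppose instead that a world sets $X=x$ in tier $i$. Add $X\to W$ and $X\leftrightarrow W$, with hidden variable $U$. Let the mechanism of $X$ copy $U$. Let $W$ be a fair bit when its input $X$ equals $U$, and $1$ otherwise. Then $W=1$ with probability at least $3/4$ in that world.

Neither change alters $\Pr$, and the chosen outcomes reveal the difference. ∎

### A.2 Two Lemmas

Sections A.2–A.5 concern joint queries and graphs with unconfounded mediators. A *row* of a mediator is its conditional distribution at one parent instantiation.

**Lemma A.1.** *For strictly positive $\Pr$ compatible with $G$, the laws in $\mathcal L_G(\Pr)$ are exactly those obtained as follows. Draw the baseline variables from $\Pr$. Independently for each mediator, draw a random function of its parents whose rows are those of $\Pr$. Evaluate these functions in every world.*

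*Proof.* Baseline variables keep their natural values in all worlds and are independent of the mediators' noises. A mediator's noise is independent of its parents, so its mechanism has the rows of $\Pr$. Conversely, replacing that mechanism by any other with the same rows preserves $\Pr$. ∎

So $\mathcal L_G(\Pr)$ depends on $G$ only through the mediators and their parents.

Call a model *randomized* if its treatments ignore their inputs and are independent and uniform. If it induces $\Pr_0$, which may have zeros, then world $j$ has law $\Pr_0(\cdot\mid\mathbf x^j)$.

**Lemma A.2.** *Suppose a randomized model for $G$ induces $\Pr_0$. Let $\Pr_\delta\to\Pr_0$ be strictly positive distributions compatible with $G$. Then the bounds of each event under $\mathcal L_G(\Pr_\delta)$ converge to its bounds over randomized models for $G$ that induce $\Pr_0$.*

*Proof.* The description in Lemma A.1 applies to these randomized models. Parent instantiations of $\Pr_0$-probability zero are reached in no world, so we may assign them the rows of $\Pr_\delta$. The baseline laws and all rows for $\Pr_0$ and $\Pr_\delta$ are now within total variation $\eta$, where $\eta\to0$.

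Given mechanisms for either distribution, apply a maximal coupling to the baseline and, separately, to each entry of each random function. This gives mechanisms for the other distribution. The entry used in a world is selected independently of that function and its coupling, so it changes with probability at most $\eta$. The query laws therefore differ by at most $(m|\mathbf V|+1)\eta$. ∎

To apply the lemma, we *perturb* a model by letting each observed variable independently take a uniformly random state with probability $\delta$.

### A.3 Proof of Theorem 3.5 for One Edge

Let $\mathbf F=\{e\}$ and $H=G-e$. If $e$ does not point into a mediator, then $H$ and $G$ have the same mediators with the same parents, and Lemma A.1 applies. So let $e=A\to B$ with $B$ a mediator, and write $\mathbf R,\mathbf S$ for $\mathbf R_B,\mathbf S_B$.

We will use the following fact, which holds for any $\mathbf F$.

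**(∗)** If (P1) holds for all edges of $\mathbf F$ into $B$, then $B$ remains affected after their deletion.

To see this, take a path from a treatment to $B$ and two worlds that differ on that treatment. If the last edge is in $\mathbf F$, then by (P1) either $\mathbf R_B$ contains a treatment or the path meets $\mathbf R_B$ earlier.

**Soundness.** Assume (P1) and (P2). Take a model for $G$ inducing a strictly positive $\Pr$ compatible with $H$. Since $A$ is not a descendant of $B$, compatibility gives

$$\Pr(B\mid\mathbf r,a)=\Pr(B\mid\mathbf r). \tag{2}$$

We show that $B$ can simulate $A$ privately.

Let $\mathbf S_0$ be the members of $\mathbf S$ linked to $A$. Let $\mathbf A$ consist of the $G_B$-ancestors of $\{A\}\cup\mathbf S_0$ outside $\mathbf S_0\cup\mathbf X$. Members of $\mathbf R$ have no children in $G_B$, so $\mathbf A\cap\mathbf R=\emptyset$. Every parent of $\mathbf A\cup\mathbf S_0$ lies in $\mathbf A\cup\mathbf R\cup\mathbf X$. Let $\mathbf D$ be the non-treatment ancestors of $\mathbf Y$ in $H$. Both $\mathbf A$ and $\mathbf D$ may contain hidden roots.

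By (P2), $\mathbf A$ contains no outcome. We claim that no $C\in\mathbf D\setminus(\mathbf A\cup\mathbf S_0)$ has an $H$-parent in $\mathbf A$. Otherwise, follow a directed path from that parent through $C$ toward $\mathbf Y$, stopping at the first $T\in\mathbf R\cup\mathbf Y$. This path lies in $G_B$, so $A$ is linked to $T$. By (P2), $T\in\mathbf S_0$. But then $C\in\mathbf A\cup\mathbf S_0$, a contradiction.

Define $\zeta$ to list the values of the unaffected members of $\mathbf A$ and the noises of its affected members. Define $\nu$ in the same way for $\mathbf D\setminus\mathbf A$. Note that $\nu$ includes $\mathbf S$ and $\xi_B$.

The unaffected members of $\mathbf A\cup\mathbf D$ form an ancestral set, so their law is the product of their conditional distributions. The factors of those in $\mathbf A\cup\mathbf S_0$ mention only variables in $\mathbf A\cup\mathbf S$. By the claim, no other factor mentions $\mathbf A$. The noises of affected variables are independent of each other and of all these values. Hence

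$$\zeta\perp\!\!\!\perp\nu\mid\mathbf S. \tag{3}$$

The outcomes in all worlds can be computed from $(\nu,\zeta)$. By the claim, $\zeta$ enters only through the value of $A$ supplied to $f_B$. In world $j$ this value is $g_j(\mathbf r,\zeta)$, where $\mathbf r$ is that world's instantiation of $\mathbf R$. Here $g_j$ evaluates the affected members of $\mathbf A$, or reads $A$ directly if it is unaffected or a treatment.

Any treatment outside $\mathbf R$ used by $g_j$ has a path to $A$ avoiding $\mathbf R$. By (P1), $g_j=g_k$ whenever worlds $j,k$ agree on $\mathbf R\cap\mathbf X$. One function $g(\mathbf r,\zeta)$ therefore serves all worlds. Define it arbitrarily if $\mathbf r$ matches no world.

For each instantiation $\mathbf s$, add to the noise of $B$ an independent draw $\zeta_{\mathbf s}$ from the law of $\zeta$ given $\mathbf S=\mathbf s$. Replace the mechanism of $B$ by

$$f'_B(\mathbf r)=f_B\big(\mathbf r,\;g(\mathbf r,\zeta_{\mathbf s}),\;\xi_B\big),$$

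where $\mathbf s$ is the $\mathbf S$-part of $\mathbf r$. By (2), the result is a model for $H$ inducing $\Pr$. The value of $\mathbf S$ is common to all worlds, and by (3) the pair $(\nu,\zeta_{\mathbf S})$ has the same law as $(\nu,\zeta)$. The query law is thus unchanged.

**Completeness.** In each case below we build a randomized model for $H$, inducing some $\Pr_0$, and an event. The event has nearly the same probability in all randomized models for $H$ that induce $\Pr_0$. For $G$, it attains both $0$ and $1$. Perturbation and Lemma A.2 then show that $e$ is decisive.

Variables hold tuples of coordinates, and a variable given no coordinate is constant. To *carry* a value along a directed path, give each successive variable a coordinate that copies it. Deterministic relations under $\Pr_0$ hold almost surely in every world of every randomized model inducing $\Pr_0$. Superscripts denote worlds, and arithmetic is modulo 2.

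If worlds $j,k$ differ on a treatment $X$, its *tag* is $\tau=\mathbf 1[X=x^j]$, so $\tau^j=1$ and $\tau^k=0$. In all cases $B$ holds a fresh fair bit $\beta$, which we carry to an outcome.

*Case 1: (P1) fails.* Carry the tag to $A$ along the offending path. The variables $\mathbf R$ have equal values in worlds $j$ and $k$, so $\beta^j=\beta^k$ under $H$. Under $G$, take $\beta=\xi_B+c\tau$, where $\xi_B$ is a fair bit and $c\in\{0,1\}$. This preserves $\Pr_0$, and the event $\beta^j\ne\beta^k$ has probability $c$.

Now suppose (P1) holds and (P2) fails. Take a shortest sequence $A=T_0,\dots,T_r=T$ witnessing the failure. Let $K_i$ be a common $G_B$-ancestor of $T_{i-1}$ and $T_i$. By minimality, the $K_i$ are distinct, as are the intermediate $T_i$. No $K_i$ lies in $\mathbf R\cup\mathbf X\cup\{B\}$.

Give each $K_i$ a fresh uniform string $\sigma_i\in\{0,1\}^\ell$, and carry it to $T_{i-1}$ and $T_i$ within $G_B$. Each intermediate $T_i$ stores only the sum $\sigma_i+\sigma_{i+1}$. None of these paths passes through a member of $\mathbf R$. Put $\sigma=\sigma_r$. In every world, $\sigma$ is uniform and independent of $\mathbf S$, but it is computable from $\mathbf S$ and $A$.

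*Case 2: $T$ is an outcome outside $\mathbf R$.* Take $\ell=1$. By (∗), we can carry a tag to a member of $\mathbf R$. Consider the event

$$\beta^j+\beta^k=\sigma^j.$$

Under $H$, the parents of $B$ outside $\mathbf S$ are constant in each world. The left side is thus a function of $(\mathbf S,\xi_B)$. The pair $(\sigma^j,\mathbf S)$ is determined by non-descendants of $B$, so it is independent of $\xi_B$. The event has probability exactly $1/2$. Under $G$, the mechanisms $\beta=\xi_B+\tau(\sigma+c)$ preserve $\Pr_0$ and give probabilities $1$ and $0$.

*Case 3: $T$ is a mediator in $\mathbf R$.* Carry a tag to $T$. In place of $\sigma$, let $T$ store a string $\rho$ that equals $\sigma$ if $\tau=0$ and is fresh and uniform if $\tau=1$. Carry $\rho$ through $B$ to an outcome. Consider the event

$$\beta^j+\beta^k=\langle\rho^j,\rho^k\rangle.$$

Take any randomized model for $H$ inducing $\Pr_0$. Fix all hidden variables and all noises except those of $T$ and its descendants. This fixes $\mathbf S$, the parents of $T$ in both worlds, and $\rho^k=\sigma^k$. The string $\rho^j$ is still uniform, by the rows of $T$. Consequently $\rho^j$, $\rho^k$, $\mathbf S$ and $\xi_B$ are mutually independent, and both strings are uniform.

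Given $\mathbf S$ and $\xi_B$, we have $\beta^j=h(\rho^j)$ and $\beta^k=h'(\rho^k)$ for some functions $h,h'$. The matrix $\big((-1)^{\langle u,v\rangle}\big)_{u,v}$ has orthogonal rows and operator norm $2^{\ell/2}$. Therefore

$$\Big|\,\mathbb E\,(-1)^{h(\rho^j)+h'(\rho^k)+\langle\rho^j,\rho^k\rangle}\Big|\le2^{-\ell/2},$$

which is Lindsey's inequality (see Chor & Goldreich, 1988). The bounds under $H$ have width at most $2^{-\ell/2}$, and $\ell$ is arbitrary.

Under $G$, generate each $\sigma_i$ identically in all worlds and take $\beta=\xi_B+\tau(\langle\rho,\sigma\rangle+c)$. This preserves $\Pr_0$ and gives probabilities $1$ and $0$. ∎

### A.4 Proof of Theorem 3.5 for a Set of Edges

**Soundness.** Assume the conditions hold for $(G,\mathbf F)$. Starting from a completion, restore the missing edges one at a time. Consider a step from $H$ to $H+(A\to B)$ in which $B$ is a mediator of the larger graph. Let $\mathbf R'\supseteq\mathbf R_B$ be the parents of $B$ in $H$. Condition (P1) is inherited, because $H\subseteq G$ and $\mathbf R'\supseteq\mathbf R_B$.

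Suppose a sequence $T_0,\dots,T_r$ violates (P2) for this step. Its connecting paths lie in $G_B$. End it at the first $T_i$ with $i\ge1$ that is a mediator of $G$, or at $T_r$ if there is none. Start it at the last earlier member $A'$ outside $\mathbf R_B$. Then $A'\to B$ is in $\mathbf F$, and all intermediate members lie in $\mathbf S_B$.

The endpoint is either an outcome outside $\mathbf S_B$ or a mediator in $\mathbf R'$. In the second case it differs from $A'$, which is either $A\notin\mathbf R'$ or unaffected. This contradicts (P2) for $(G,\mathbf F)$. By Section A.3, every step preserves $\mathcal L(\Pr)$.

**Completeness.** Suppose a condition fails at $B$. Let $H_0$ be $G$ without the edges of $\mathbf F$ into $B$. It suffices to find a completion to which adding one edge of $\mathbf F$ is decisive, since the bounds under $G$ are at least as wide.

If (P1) fails for some $A\to B$, add that edge to $H_0$. Otherwise $B$ is a mediator of $H_0$ by (∗), and (P2) fails for some $A\to B$ with endpoint $T$. If $T$ is an outcome or lies in $\mathbf R_B$, again add $A\to B$ to $H_0$.

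In the remaining case, $T\ne A$ is a mediator and $T\to B$ is in $\mathbf F$. Being affected, $T$ is not an ancestor of $\mathbf S_B$.

- If $T$ is not a $G_B$-ancestor of $A$, the connecting paths use no edge out of $T$. Adding $A\to B$ to $H_0+(T\to B)$ violates (P2).
- Otherwise $A$ is a mediator, and the path from $T$ to $A$ uses no edge out of $A$. Adding $T\to B$ to $H_0+(A\to B)$ violates (P2).

Section A.3 applies in every case. ∎

### A.5 Proofs of Propositions 4.1–4.3

Two of the proofs use the following *relay model*. Let $W$ be a non-treatment parent of a mediator $C$. Carry a tag to a parent of $C$, and give $W$ a fresh fair bit $\omega$. Let $C$ hold a bit $\beta$ that equals $\omega$ if $\tau=1$ and is fresh if $\tau=0$. Carry $\beta$ to an outcome.

In any randomized model with this distribution, $\beta^k$ is fair given the parents of $C$ in both worlds, while $\beta^j=\omega^j$. So the event $\beta^j=\beta^k$ has probability $1/2$.

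*Proof of Proposition 4.1.* Every mediator is an outcome or a parent of a mediator. Sufficiency thus follows from Lemma A.1.

Suppose a parent $W$ of a mediator $C$ is unmeasured. Compare the relay model with the variant in which $\beta$ is always fresh. They have the same marginal on $\mathbf V\setminus\{W\}$, even after perturbation, because $\omega$ is an independent fair bit used nowhere else. In the variant, the mechanisms $\beta=\xi_C+c\tau$ give the event probabilities $1$ and $0$. Apply Lemma A.2 to both. ∎

*Proof of Proposition 4.2.* In a model for $H+(A\to B)$, replace the input $A$ of $B$ by a private draw from $\Pr(A\mid\mathbf S)$, common to all worlds. By (2), this is a model for $H$ inducing $\Pr$. The two query laws result from applying the same randomized map to $\Pr(A,\mathbf W)$ and to $\Pr(A\mid\mathbf S)\Pr(\mathbf W)$. Pinsker's inequality gives the bound. ∎

*Proof of Proposition 4.3.* Sufficiency is Lemma A.1. For necessity, call an edge *covered* if its endpoints have the same parents apart from that edge. Chickering (1995) proves that two Markov equivalent DAGs are joined by reversals of covered edges on which they disagree. These reversals respect the tiers. So some single reversal within the class changes the mediators or their parents.

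Suppose the edge joins the treatment $X$ to $C$. Then $C$ is a mediator when the edge is $X\to C$, and this edge violates (P1). Deleting it gives the same mediators and parents as reversing it. Theorem 3.5 and Lemma A.1 prove the claim.

Otherwise, the change requires that both endpoints be affected and that one be an ancestor of $\mathbf Y$. Name them $W,C$ so that $C$ has a path to $\mathbf Y$ avoiding $W$. Use the relay model for $W\to C$, with the tag at a common parent. The event $\beta^j=\beta^k$ has probability $1/2$.

For $C\to W$, take $\beta=\xi_C+c\tau$, and let $\omega$ equal $\beta$ if $\tau=1$ and be fresh otherwise. This induces the same distribution and gives probabilities $1$ and $0$. The perturbed relay distribution is compatible with both DAGs, so Lemma A.2 finishes the proof. ∎

### A.6 Proof of Proposition 3.6

Let $\mathbf V$ be the variables of $H$, and let $\Pr$ be strictly positive and compatible with $\widehat H$. Among the hidden and noise variables feeding $\mathbf V$, conditioning on $X,Y$ changes only the joint law of the hidden variables $U_A,U_B$ of $X\leftrightarrow A$ and $X\leftrightarrow B$. This pair can be placed on $e$. Hence every *slice* $\Pr(\mathbf V\mid x',y)$ is compatible with $H+e$.

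Since $Y_x=Y$ when $X=x$, every possible law of $Y_x$ has the form

$$\Pr(x,\cdot)+(1-\Pr(x))\,\mu \tag{4}$$

for a distribution $\mu$. Each such law is attained in $\widehat H+e$ as follows. Let $X$ copy the hidden variable $U$ of $X\leftrightarrow Y$. Let $Y$ follow $\Pr(Y\mid X)$ when its input $X$ equals $U$, and $\mu$ otherwise. Generate $\mathbf V$ with a separate model for each slice.

If $H$ and $H+e$ have the same strictly positive distributions, this construction works without $e$. So $e$ is prunable.

Conversely, let $Q$ be strictly positive and compatible with $H+e$ but not with $H$. In a model for $Q$, we may assume the hidden variable of $e$ has at least two states. Give $U_A$ its law, and let $U_B$ be uniform on those states. Let $X$ be binary, with $X=x$ iff $U_A=U_B$, and let $Y$ be a fresh fair bit. If $X=x$, generate $\mathbf V$ by the model for $Q$, with $A$ reading $U_A$ and $B$ reading $U_B$. Otherwise let $\mathbf V$ be uniform. The resulting $\Pr$ is strictly positive and compatible with $\widehat H$.

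Suppose a model for $\widehat H$ induces $\Pr$ and attains (4) with $\mu(0)=0$. Then the events $\{Y_x=0\}$ and $\{X=x,Y=0\}$ coincide almost surely. The first depends only on $U$ and $\xi_Y$, so it is independent of $\mathbf V_{x,Y=0}$. Thus $Q=\Pr(\mathbf V\mid x,Y=0)$ is the law of $\mathbf V_{x,Y=0}$, which is compatible with $H$. This contradiction shows that $e$ is not prunable. ∎
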